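\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\SSur}{\mathrm{SS}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Jset}{\mathcal{J}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\seeproof}[1]{\noindent\emph{Proof.} See Appendix~\ref{#1}.\hspace*{\fill}$\square$\par\smallskip}

\title{Algorithmic Recommendations and Scoring Rules:\\ A Short Proof of the Ichihashi--Smolin Equivalence}
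\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ichihashi and Smolin prove that optimal recommendation algorithms and optimal direct mechanisms yield the same allocation, buyer surplus, and total surplus. Their theorem covers any number of sellers with independent private costs and regular virtual costs, and any weighted average of buyer surplus and total surplus. We give a short, self-contained proof under the same assumptions. In place of their general implementation lemma, we write down one deterministic scoring rule and check its equilibrium directly.
\end{abstract}

\section{Introduction}

An algorithm that recommends products has few instruments. It hears nothing from sellers except their prices, it pays no one, and the buyer may reject its advice. \citet{IS} show that such an algorithm can nevertheless do as well as an optimal procurement mechanism. In this paper, we give a simpler proof of their result.\footnote{Numbering and comparisons refer to the version of their paper dated August 26, 2026.}

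In their market, a buyer with unit demand faces sellers whose costs are private, independent, and have regular virtual costs. The designer maximizes a weighted average of buyer surplus and total surplus. Their Theorem~1 says that all optimal algorithms and all optimal direct mechanisms agree on the ex post allocation, on buyer surplus, and on total surplus. When the objective is total surplus alone, mechanisms are normalized to leave no profit to the highest-cost types.

That no algorithm beats the optimal mechanism is standard. The work lies in building an algorithm that matches it, and the obstacle is pooling. A whole interval of costs may have to post a single price, so the algorithm cannot recover costs by inverting prices.

Ichihashi and Smolin overcome this obstacle with a general Implementation Lemma. They show that the candidate price schedule is monotone and that the interim allocation is constant inside each pooling interval. They define recommendations by averaging the mechanism over these intervals, verify obedience interval by interval, treat the endpoint types by a continuity argument, and show that averaging preserves surplus. They then check that the optimal mechanism meets the hypotheses of the lemma.

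Our proof needs none of these steps. We read each price, on or off the equilibrium path, as a single cost given by an explicit formula, and we rank sellers by the resulting virtual surplus. The reading may understate a seller's cost, but it almost never turns a loser into a winner. It follows that each seller faces the same competition as if her rivals' costs were known. One inequality then gives the buyer's obedience, and another gives optimal pricing for all seller types at once. We reprove the theorem in full. We do not reprove the Implementation Lemma, which also covers nonoptimal mechanisms and has other uses in their paper.

\medskip

\noindent\emph{Related literature.} The closest work is \citet{IS}, and we take from it more than the model and the theorem. The critical cost, the equilibrium price formula (up to tie-breaking), and the insight that obedience holds because the critical cost is at most the value are all theirs. With one seller, our rule is essentially the threshold rule of their Corollary~1, and our two inequalities adapt its proof. What we add is the extension of that rule to competing sellers and Lemma~\ref{lem:rounding}, which lets the single-seller argument prove the whole theorem.

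Our upper bound is the virtual-surplus argument of \citet{Myerson} and \citet{BM}, which Ichihashi and Smolin also use. Bidding the expected critical type conditional on winning is classical in first-price auctions \citep{RS}. \citet{HT} and \citet{HJNZ} turn direct mechanisms into pay-your-bid mechanisms by inverting bid functions, a step that requires distinct types to bid differently. Scoring rules in procurement are studied by \citet{Che} and \citet{AC}. Finally, selecting the largest upper tail whose mean clears a threshold is a familiar device from Bayesian persuasion \citep{KG}.

\section{Model}

We restate the model of \citet{IS}. A buyer wants at most one of the products offered by sellers $j\in\Jset\triangleq\{1,\dots,J\}$. Index $0$ stands for no purchase, and $\Jset_0\triangleq\Jset\cup\{0\}$. The value profile $\bv\in[0,1]^J$ has an arbitrary distribution. Seller $j$ has a cost $c_j\in[0,1]$ with distribution $F_j$, whose density $f_j$ is positive on $(0,1)$. The variables $\bv,c_1,\dots,c_J$ are mutually independent. An \emph{algorithm} maps each profile $(\bv,\bp)\in[0,1]^J\times\mathbb{R}_+^J$ of values and prices to a lottery over recommendations in $\Jset_0$.

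\paragraph{Timing.}
The algorithm is fixed and announced. Sellers then choose prices simultaneously, each knowing only her own cost, and the algorithm issues its recommendation. If it names seller $j$, the buyer sees $j$ and $p_j$, but not $\bv$, and accepts or declines. Acceptance gives $v_j-p_j$ to the buyer and $p_j-c_j$ to seller $j$. No other trade is possible, and anyone who does not trade gets zero. Equilibrium means perfect Bayesian equilibrium, possibly in mixed strategies.

\paragraph{Objective.}
Let $\BS$ be expected buyer surplus, $\SSur$ the sellers' total expected profit, and $\TS=\BS+\SSur$. Throughout, we fix a weight $\alpha\in[0,1]$. The designer's objective is
\[
\W_\alpha\triangleq\alpha\BS+(1-\alpha)\TS=\TS-\alpha\SSur .
\]
We keep the regularity condition of the original paper.

\begin{assumption}[Regular Virtual Costs]\label{ass:regular}
Each function $c\mapsto c+F_j(c)/f_j(c)$ is continuous and strictly increasing on $[0,1]$.
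\end{assumption}

The weighted virtual cost $\gamma_j(c)\triangleq c+\alpha F_j(c)/f_j(c)$ is a convex combination of this function and the identity. It is therefore continuous and strictly increasing, and $\gamma_j(c)\ge c$.\footnote{Ichihashi and Smolin remark that virtual costs may also be allowed to diverge at $c=1$. Our proofs cover this case unchanged: read $\gamma_j(1)$ as the left limit, and note that $\E[F_j(c_j)/f_j(c_j)]\le1$.}

\section{Analysis}

\subsection{Direct Mechanisms}

A \emph{direct mechanism} assigns to the values and reported costs a probability of sale $q_j(\bv,\bc)$ and a payment $t_j(\bv,\bc)$ from the buyer for each seller $j$, where $\sum_{j\in\Jset}q_j\le1$. Let $Q_j(c)$ and $T_j(c)$ be their expectations over $(\bv,\bc_{-j})$ when seller $j$ reports $c$, and let $U_j(c)\triangleq T_j(c)-cQ_j(c)$. We call the mechanism \emph{feasible} if it is incentive compatible and individually rational for sellers:
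\[
U_j(c)\ge T_j(c')-cQ_j(c')\quad\text{and}\quad U_j(c)\ge0
\qquad\text{for all }j\in\Jset\text{ and }c,c'\in[0,1].
\]

Given $\bx\in[0,1]^J$, say that seller $j$ \emph{wins at} $(\bv,\bx)$ if
\[
v_j-\gamma_j(x_j)>0\quad\text{and}\quad v_j-\gamma_j(x_j)>v_k-\gamma_k(x_k)\ \text{ for all }k\in\Jset\setminus\{j\}.
\]
At most one seller wins. Let $q^*_j(\bv,\bc)$ be the indicator that $j$ wins at $(\bv,\bc)$. Write $s_j\triangleq v_j-\gamma_j(c_j)$ for her true virtual surplus, and set $s_0\triangleq0$.

\begin{lemma}[Virtual-Surplus Bound]\label{lem:bound}
Under Assumption~\ref{ass:regular}, every feasible mechanism satisfies $\W_\alpha\le\W^*\triangleq\E[\max_{j\in\Jset_0}s_j]$. Equality holds if and only if $q=q^*$ almost surely and $\alpha U_j(1)=0$ for all $j$. Among feasible mechanisms with $U_j(1)=0$ for all $j$, the allocation $q$ determines $\BS$ and $\TS$.
\end{lemma}
\seeproof{app:bound}

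\subsection{Scoring Algorithm}

We now build an algorithm that delivers $q^*$. Seller $j$'s \emph{critical cost} $y_j(\bv,\bx_{-j})$ is the supremum of the $x_j$ at which she wins, or $0$ if there are none. Winning requires $x_j\le\gamma_j(x_j)<v_j\le1$. Because $\gamma_j$ is continuous and increasing, the winning $x_j$ form the interval $[0,y_j)$. Thus
\begin{equation}\label{eq:critical}
j\text{ wins at }(\bv,\bx)\iff x_j<y_j(\bv,\bx_{-j}),
\qquad\text{and}\qquad 0\le y_j(\bv,\bx_{-j})\le v_j .
\end{equation}
Weaker rivals make winning easier, so $y_j$ is nondecreasing in $\bx_{-j}$. Let
\[
Y_j\triangleq y_j(\bv,\bc_{-j})
\]
be the critical cost against the rivals' true costs. This random variable is independent of $c_j$.

To each price $p\ge0$ of seller $j$, we attach the \emph{imputed cost}
\begin{equation}\label{eq:imputed}
d_j(p)\triangleq\min\bigl\{x\in[0,1]:\ \E\bigl[(Y_j-p)\,\ind\{Y_j>x\}\bigr]\ge0\bigr\}.
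\end{equation}
The minimum exists because the expectation vanishes at $x=1$ and is right-continuous in $x$ by bounded convergence.

\begin{definition}[Scoring Algorithm]
At $(\bv,\bp)$, the \emph{scoring algorithm} recommends the seller who wins at $\bigl(\bv,d_1(p_1),\dots,d_J(p_J)\bigr)$. If no seller wins, it recommends no purchase.
\end{definition}

In other words, it ranks sellers by the score $v_j-\gamma_j(d_j(p_j))$. We propose that type $c$ of seller $j$ post the price
\[
P_j(c)\triangleq
\begin{cases}
\E[Y_j\mid Y_j>c]&\text{if }\Pr[Y_j>c]>0,\\
2&\text{otherwise.}
\end{cases}
\]
We use only two properties of this price, and both are immediate in either case:\footnote{All these functions are Borel: $y_j$ by \eqref{eq:critical}, $d_j$ because it is nondecreasing, and $P_j$ because it is a ratio of monotone functions on an interval and constant elsewhere.}
\begin{equation}\label{eq:price}
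P_j(c)>c\qquad\text{and}\qquad\E\bigl[(Y_j-P_j(c))\,\ind\{Y_j>c\}\bigr]=0 .
\end{equation}
At these prices, the algorithm treats seller $j$ as if her cost were $\hat c_j\triangleq d_j(P_j(c_j))$. The next lemma shows that this rounding affects neither her own chances nor those of her rivals.

\begin{lemma}[Harmless Rounding]\label{lem:rounding}
Under Assumption~\ref{ass:regular}, for each seller $j$:
\begin{enumerate}
\item[(a)] For every $c\in[0,1]$, the number $\hat c=d_j(P_j(c))$ satisfies $\hat c\le c$ and $\Pr[\hat c<Y_j\le c]=0$.
\item[(b)] Almost surely, $y_j(\bv,\hat\bc_{-j})=Y_j$.
\end{enumerate}
\end{lemma}
\seeproof{app:rounding}

Part (a) says that rounding a seller's own cost almost never turns her from a loser into a winner. Part (b) follows because costs have full support. If rounding lowered seller $j$'s critical cost, some of her winning types would be overtaken by a rival who should have lost.

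\subsection{Equivalence}

\begin{definition}[Optimality]\label{def:optimal}
An \emph{$\alpha$-optimal mechanism} maximizes $\W_\alpha$ over feasible mechanisms; if $\alpha=0$, it must also satisfy $U_j(1)=0$ for all $j$. An \emph{$\alpha$-optimal algorithm} is a pair of an algorithm and an equilibrium that maximizes $\W_\alpha$ over all such pairs.
\end{definition}

These are the notions used by \citet{IS}, and the following result contains their Theorem~1.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:regular} holds, and let $\alpha\in[0,1]$. An $\alpha$-optimal mechanism exists, and the scoring algorithm, with an equilibrium in which sellers post $P_j(c_j)$, is $\alpha$-optimal. Every $\alpha$-optimal mechanism and every $\alpha$-optimal algorithm has ex post allocation $q^*$ almost surely. All of them yield the same buyer surplus, the same total surplus, and $\W_\alpha=\W^*$.
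\end{theorem}
\seeproof{app:main}

The intuition is short. By Lemma~\ref{lem:rounding}, a seller who posts $p$ is recommended when $Y_j>d_j(p)$, and on this event her critical cost averages at least $p$. The value is at least the critical cost, so the buyer accepts. The seller, in turn, can do no better than if she were paid $Y_j$ and sold exactly when $Y_j$ exceeded her cost. The price $P_j(c)$ gives her just that payoff.

\begin{example}[Pooling]
Take two sellers with uniform costs, deterministic values $\bv=(1,1/2)$, and $\alpha=1$. Then $\gamma_j(c)=2c$, and
\[
Y_1=\min\{c_2+1/4,\ 1/2\},\qquad Y_2=\min\bigl\{\max\{c_1-1/4,\,0\},\ 1/4\bigr\}.
\]
All types $c_1\le1/4$ post $\E[Y_1]=15/32$, so prices cannot be inverted even among types that trade. The algorithm imputes cost $0$ to these types. It reads types in $(1/4,1/2)$ correctly, and it imputes cost $1/2$ to the remaining types, who never sell. Because $Y_2$ is constant in $c_1$ on $[0,1/4]$ and on $[1/2,1]$, neither error matters to seller~2.\hfill$\lozenge$
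\end{example}

\section{Conclusion}

With independent costs, regular virtual costs, and an objective between total surplus and buyer surplus, the equivalence of \citet{IS} follows from the virtual-surplus bound and one explicit scoring rule. The rule needs no randomization, no posterior over costs, and no separate treatment of off-path prices. Prices may fail to reveal costs, but what they conceal almost never changes who should trade.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:bound}}\label{app:bound}
\begin{proof}
By incentive compatibility, $U_j(c)=\max_{c'}\{T_j(c')-cQ_j(c')\}$, and $c'=c$ attains the maximum. Hence $U_j$ is Lipschitz, with derivative $-Q_j$ almost everywhere, so $U_j(c)=U_j(1)+\int_c^1Q_j(x)\,\mathrm{d}x$. By Fubini's theorem, $\E[U_j(c_j)]=U_j(1)+\int_0^1Q_j(x)F_j(x)\,\mathrm{d}x$. Therefore
\[
\SSur=\sum_{j\in\Jset}U_j(1)+\E\Bigl[\sum_{j\in\Jset}q_j\frac{F_j(c_j)}{f_j(c_j)}\Bigr],
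\qquad
\TS=\E\Bigl[\sum_{j\in\Jset}q_j(v_j-c_j)\Bigr].
\]
Since $\BS=\TS-\SSur$, this proves the last claim. With $q_0\triangleq1-\sum_{j\in\Jset}q_j$, it also gives
\[
\W_\alpha=\E\Bigl[\sum_{j\in\Jset_0}q_js_j\Bigr]-\alpha\sum_{j\in\Jset}U_j(1)\le\W^*,
\]
because $U_j(1)\ge0$. Equality holds exactly when every $\alpha U_j(1)$ is zero and $q$ is almost surely concentrated on the maximizers of $s_j$ over $\Jset_0$. Given $\bv$, the variables $s_1,\dots,s_J$ are independent, and they are atomless because each $\gamma_j$ is strictly increasing. So the maximizer is almost surely unique, and the condition on $q$ means that $q=q^*$ almost surely.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rounding}}\label{app:rounding}
\begin{proof}
(a) Let $p=P_j(c)$. By \eqref{eq:price}, $c$ belongs to the set in \eqref{eq:imputed}, so $\hat c\le c$. Subtracting the equality in \eqref{eq:price} from the inequality in \eqref{eq:imputed} at $x=\hat c$ gives
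\[
\E\bigl[(Y_j-p)\,\ind\{\hat c<Y_j\le c\}\bigr]\ge0 .
\]
On this event $Y_j\le c<p$, so the event has probability zero.

(b) Let $\hat Y_j\triangleq y_j(\bv,\hat\bc_{-j})$. Since $\hat c_k\le c_k$ for all $k$, we have $\hat Y_j\le Y_j$.

Consider a realization with $\hat Y_j<c_j<Y_j$. By \eqref{eq:critical}, seller $j$ wins at $(\bv,\bc)$, so $s_j=\max_{l\in\Jset_0}s_l$. Also by \eqref{eq:critical}, she does not win with cost $\hat Y_j$ against $\hat\bc_{-j}$, although $v_j-\gamma_j(\hat Y_j)>s_j>0$. Hence some seller $k\ne j$ has
\[
v_k-\gamma_k(\hat c_k)\ge v_j-\gamma_j(\hat Y_j)>\max_{l\in\Jset_0}s_l .
\]
Against the true costs $\bc_{-k}$, seller $k$ thus wins with $\hat c_k$. She does not win with $c_k$, because $j$ does. That is, $\hat c_k<Y_k\le c_k$.

For each $k$, this last event has probability zero, by part (a) and the independence of $c_k$ and $Y_k$. As $c_j$ is atomless and independent of $(\hat Y_j,Y_j)$, we conclude that
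\[
0=\Pr[\hat Y_j<c_j<Y_j]=\E\bigl[F_j(Y_j)-F_j(\hat Y_j)\bigr].
\]
Since $\hat Y_j\le Y_j$ and $F_j$ is strictly increasing on $[0,1]$, it follows that $\hat Y_j=Y_j$ almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Step 1 (The scoring algorithm implements $q^*$).}
Suppose that seller $j$ posts any price $p\ge0$, while each rival $k$ posts $P_k(c_k)$. By \eqref{eq:critical} and Lemma~\ref{lem:rounding}(b), the event that $j$ is recommended equals, up to a null set,
\[
A\triangleq\{Y_j>d_j(p)\}.
\]

\emph{Buyer obedience.} By \eqref{eq:critical} and \eqref{eq:imputed},
\begin{equation}\label{eq:buyer}
\E[(v_j-p)\ind_A]\ \ge\ \E[(Y_j-p)\ind_A]\ \ge\ 0 .
\end{equation}
Seller $j$'s price carries no information about $(\bv,\bc_{-j})$. So if $\Pr[A]>0$, the buyer's belief about $\bv$ after seeing $(j,p)$ is the prior conditioned on $A$, and by \eqref{eq:buyer} accepting is optimal; let the buyer accept. If $\Pr[A]=0$, let the buyer keep the prior and respond optimally, which affects no expected payoff.

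\emph{Seller optimality.} The expected profit of type $c$ at price $p$ is
\begin{equation}\label{eq:seller}
(p-c)\Pr[A]\ \le\ \E[(Y_j-c)\ind_A]\ \le\ \E\bigl[(Y_j-c)\,\ind\{Y_j>c\}\bigr].
\end{equation}
The first inequality follows from \eqref{eq:buyer}, and the second holds pointwise. The right side does not depend on $p$. At $p=P_j(c)$, Lemma~\ref{lem:rounding}(a) gives $A=\{Y_j>c\}$ up to a null set, and then \eqref{eq:price} turns \eqref{eq:seller} into an equality. Thus $P_j(c)$ is a best response for every $c\in[0,1]$, and we have an equilibrium. In it, almost surely, seller $j$ sells if and only if $Y_j>c_j$. By \eqref{eq:critical}, this allocation is $q^*$.

\medskip

\noindent\textbf{Step 2 (Comparison of optima).}
Any algorithm and equilibrium define a direct mechanism with the same allocation and payoffs: let $q_j(\bv,\bc)$ and $t_j(\bv,\bc)$ be seller $j$'s equilibrium probability of sale and expected revenue. This mechanism is feasible, because each type can copy the pricing of any other type, or earn zero by pricing at cost. It has $U_j(1)=0$, because the buyer declines every price above $1$.

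By Lemma~\ref{lem:bound}, $\W^*$ therefore bounds the objective in both problems of Definition~\ref{def:optimal}. By Step~1 and the same lemma, the scoring algorithm and the mechanism it defines attain $\W^*$, so both are $\alpha$-optimal.

It follows that every optimum of either problem attains $\W^*$, and so has allocation $q^*$ almost surely. Every optimum also has $U_j(1)=0$ for all $j$. For algorithms we have just shown this. For mechanisms it follows from Lemma~\ref{lem:bound} if $\alpha>0$, and from Definition~\ref{def:optimal} if $\alpha=0$. By the last claim of Lemma~\ref{lem:bound}, all optima have the same buyer surplus and the same total surplus.
\end{proof}

\end{document}
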